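# Coordinatewise limits of transfer learning for the factor-augmented sparse linear model

Claude

*Autonomous unpublished manuscript*

## Abstract

Fu and Jiang (2025) showed that an $s$-sparse regression vector is not identified in the factor-augmented model. They exhibited indistinguishable parameters whose coordinates differ by order $b/p$, where $p$ is the dimension and $b$ bounds the factor effect. We ask how ambiguous a single coefficient can be, and hence how short simultaneous confidence intervals can be. The largest ambiguity has exact order $bs^{\alpha}/p$, where $\alpha\in(0,1/2)$ is an explicit function of the constant in the usual weak-dependence assumption on the idiosyncratic covariance. The proof rests on a sharp matrix inequality: under that assumption, the largest absolute row sum of the precision matrix has worst-case order exactly $p^{\alpha}$. We also construct a multiscale debiased transfer estimator that needs no sparsity of the precision matrix. Outside one explicitly described regime, it attains the minimax sup-norm rate up to a factor $(\log p)^{\alpha}$, and up to a constant when the total sample size is at most $p$. Without factor effects or sources, the rate is $\lambda(1+s\lambda)^{2\alpha}$ with $\lambda=(\log p/n)^{1/2}$.

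## 1 Introduction

Transfer learning improves sparse regression on a small target sample by borrowing from related sources (Li et al., 2022; Tian and Feng, 2023). For covariates driven by a few latent factors, Fu and Jiang (2025) developed this idea in the factor augmented regression model (FARM) of Fan et al. (2024),
$$y=f^\top\varphi+x^\top\beta+\mathcal E,\qquad x=Bf+u .$$
They assume that the covariance $\Sigma_u$ of $u$ has smallest eigenvalue at least $\iota$ and absolute row sums at most $1/\iota$. Their minimax lower bounds contain a floor that no sample size removes: $\sqrt s\,b/p$ in $\ell_2$ and $sb/p$ in $\ell_1$. They also construct simultaneous confidence intervals, under the further assumption that $\Sigma_u^{-1}$ can be estimated consistently in row-sum norm.

These two results invite a question. The length of simultaneous intervals is governed by the sup-norm, so what is the floor in that norm, and how fast can it be approached over their parameter space? The $\ell_1$ and $\ell_2$ floors both suggest $b/p$. We show that the floor is $bs^\alpha/p$, where $\alpha=\alpha(\iota)\in(0,1/2)$ solves
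$$\max_{t\ge0}\frac{\sinh\{(1-2\alpha)t\}}{\cosh t}=\frac{\iota}{\sqrt{1-\iota^2}},\qquad 0<\iota<2^{-1/2}.\tag{1.1}$$
For example, $\alpha(1/2)\approx0.13$, $\alpha(1/3)=1/4$ and $\alpha(1/10)\approx0.42$. A constant that is normally absorbed into $O(\cdot)$ thus determines the exponent.

The closest statistical work concerns debiasing (Zhang and Zhang, 2014; Javanmard and Montanari, 2014), which Guo et al. (2022) extended to hidden confounding. Under eigenvalue bounds alone, Cai and Guo (2017) proved that an interval for one coefficient has minimax length $n^{-1/2}+s\log p/n$. Javanmard and Montanari (2018) reduce the second term when the precision matrix is known or sparse. Their bounds involve the row sums of inverses of $k\times k$ principal submatrices, for which their general estimate is $O(\sqrt k)$. On the matrix side, Tessera (2009) gave an infinite symmetric matrix with bounded row sums that is invertible on $\ell_2$ but not on $\ell_\infty$. We know of no earlier determination of the growth exponent or of the resulting minimax rates. The paper makes three contributions.

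- **A Sharp Inequality for Weakly Dependent Covariances.** We replace the estimate $\sqrt k$ by $k^\alpha$ and show that this order is attained (Theorem 2.1).
- **The Coordinatewise Floor and Minimax Rates.** We determine the floor up to constants (Corollary 3.1). We also give finite-sample upper and lower bounds, with conditions under which they match (Corollary 3.2).
- **Inference Without Precision Matrix Sparsity.** We debias separately at each dyadic scale. This yields simultaneous intervals that are valid over the whole parameter space (Theorem 4.1).

**Notation:** $\|\cdot\|_q$ denotes the $\ell_q$ norm of a vector and the induced norm of a matrix. In particular, $\|A\|_\infty$ is the largest absolute row sum, while $\|A\|_{\max}$ is the largest absolute entry. We write $\mathbf 1_{\mathcal S}$ for an indicator vector, $e_j$ for a basis vector, and $\mathrm{soft}(z,\tau)_j=\mathrm{sgn}(z_j)(|z_j|-\tau)_+$. The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on the fixed quantities $\iota,v_0,r,K,\gamma$ below and on the tuning constants.

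## 2 Preliminaries and Model Formulation

There are a target domain $k=0$ and a known set $\mathcal A_\eta$ of at most $K$ informative sources. The domains are independent, and domain $k$ provides $n_k$ i.i.d. rows of
$$Y^{(k)}=F_k\varphi^{(k)}+X^{(k)}w^{(k)}+\mathcal E^{(k)},\qquad X^{(k)}=F_kB_k^\top+U_k .$$
Only $(X^{(k)},Y^{(k)})$ is observed. The variables $f^{(k)},u^{(k)},\mathcal E^{(k)}$ are centred and mutually independent, $\mathrm{cov}(f^{(k)})=I$, and $B_k^\top B_k$ is diagonal. The numbers of factors $1\le r_k\le r$ are known. We put $\beta=w^{(0)}$ and $N=\sum_kn_k$, and define
$$\mathcal M_p(\iota)=\{\Sigma=\Sigma^\top\in\mathbb R^{p\times p}:\ \Sigma\succeq\iota I,\ \|\Sigma\|_\infty\le1/\iota\}.$$
Throughout, $0<\iota<2^{-1/2}$. For $\iota>2^{-1/2}$ the class contains only diagonally dominant matrices.

**Assumption 1.** In every domain:

(a) $(u^{(k)},f^{(k)})$ and $\mathcal E^{(k)}$ have sub-Gaussian norm at most $v_0$;

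(b) the eigenvalues of $B_k^\top B_k$ lie in $[p/v_0,v_0p]$, and $\|B_k\|_{\max}\le v_0$;

(c) $\Sigma_u^{(k)}\in\mathcal M_p(\iota)$.

Here $v_0$ is a sufficiently large constant, given $\iota$ and $r$. The parameter space $\Theta$ consists of all models $\mathcal B$ satisfying Assumption 1 with
$$\|\beta\|_0\le s,\qquad \max_k\|w^{(k)}-\beta\|_1\le\eta,\qquad\max_k\|\varphi^{(k)}\|_2\le b .$$

**Remark 2.1.** This is the space of Fu and Jiang with a common bound $b$, except that they impose three more conditions. These are a fourth-moment bound on $\|u\|_2^2$, a bound on covariance heterogeneity (their Assumption 3), and $\mathrm{var}(u_iu_j)\ge\iota$. Our upper bounds use none of them. The models in our lower bounds satisfy the first two, with large enough constants. They satisfy the third as stated when $\iota\le1/4$, and with $\iota^2$ in place of $\iota$ in general.

**Theorem 2.1.** *Let $\alpha$ be given by (1.1), and let $\Sigma\in\mathcal M_M(\iota)$ for any dimension $M$.*

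*(a) For $2\le q<1/\alpha$ there are $h\in(0,\iota]$ and $\varrho\in(0,1)$, depending only on $q$ and $\iota$, such that $\|I-h\Sigma\|_q\le\varrho$.*

*(b) For every $z$, $\|\Sigma^{-1}z\|_\infty\le C\|z\|_\infty^{1-2\alpha}\|z\|_2^{2\alpha}$.*

*(c) $\sup_{\Sigma\in\mathcal M_M(\iota)}\|\Sigma^{-1}\|_\infty\asymp M^\alpha$.*

The proof is in Appendix A.1. Principal submatrices inherit the constraints defining $\mathcal M_M(\iota)$, so the theorem applies to them too.

We adjust for the factors by a projection learned on separate data, in the manner of Fan and Liao (2022). From $n'$ rows $X'$ of domain $k$, form $A=X'^\top\hat F/(n'p)$, where the columns of $\hat F/\sqrt{n'}$ are the top $r_k$ left singular vectors of $X'$. For an independent batch $(X,Y)$ of $n$ rows, let $P$ be the projector onto the columns of $XA$, and set
$$\hat U=(I-P)X,\qquad\hat\Sigma=\hat U^\top\hat U/n,\qquad S(v)=\hat U^\top(Y-Xv)/n .$$
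Dropping the domain index and writing $\Sigma=\Sigma_u$, we have
$$S(v)=\hat\Sigma(w-v)+\hat U^\top\mathcal E/n+\hat U^\top F\varphi/n.\tag{2.1}$$

**Lemma 2.1.** *Let $p$ be large, $n\wedge n'\ge C\log p$ and $\lambda=(\log p/n)^{1/2}$. With probability at least $1-p^{-5}$, $\|A\|_{\max}\le C/p$ and $\|(A^\top B)^{-1}\|_2\le C$. Given such an $A$ and a fixed vector $z$, with probability at least $1-p^{-5}$:*

*(i) $\|(\hat\Sigma-\Sigma)z\|_\infty\le C(\lambda\|z\|_2+\|z\|_1/p)$ and $z^\top\hat\Sigma z\le C\|z\|_2^2$;*

*(ii) $\|\hat U^\top F\varphi/n\|_\infty\le Cb(1/p+\lambda/\sqrt p)$ and $\|\hat U^\top\mathcal E/n\|_\infty\le C\lambda$;*

*(iii) $v^\top\hat\Sigma v\ge(\iota/2)\|v\|_2^2-C(\lambda^2+1/p)\|v\|_1^2$ for all $v$.*

## 3 Coordinatewise Transfer Learning

### 3.1 Multiscale Debiased Estimation

**Assumption 2.** The dimension $p$ is sufficiently large, $1\le s\le p^{1/2-\gamma}$ for a fixed $\gamma>0$, $s\log p\le cn_0$ for a small constant $c$, and $0\le b\le(\log p)^{1/2}$.

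No upper bound is placed on the sample sizes. Define
$$\lambda_0=\Big(\frac{\log p}{n_0}\Big)^{1/2},\quad\lambda_N=\Big(\frac{\log p}{N}\Big)^{1/2},\quad\zeta=\frac bp,\quad R=s\lambda_N+(\eta\wedge s\lambda_0)+s\zeta .$$
The quantity $R$ has the order of the $\ell_1$ lower bound of Fu and Jiang.

Let $*$ index a domain with the largest sample, so that $n_*\asymp N$. If $\eta>\lambda_0$, the *working domain* is $0$ and $\lambda=\lambda_0$. Otherwise it is $*$ and $\lambda=\lambda_N$. Write $n,w,\Sigma$ for its sample size, coefficient vector and idiosyncratic covariance, and put
$$\mu=\lambda+\zeta,\quad\bar s=R/\mu,\quad H=p\wedge(R/\zeta),\quad L=\lfloor\log_2H\rfloor,\quad q=1+\frac1{2\alpha}.$$
Take $h,\varrho$ from Theorem 2.1(a), and let $J=\lceil\log(e\bar s)/\log(1/\varrho)\rceil$.

**Algorithm 1 (Multiscale debiasing).** Split samples $0$ and $*$ into four equal parts, one for each step.

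1. **Preprocessing step.** Compute $A$ in domains $0$ and $*$.

2. **Transferring step.** Let $(\hat\beta,\hat w)$ minimize $\|\beta'\|_1$ over $(\beta',w')$ subject to
$$\|\beta'-w'\|_1\le\eta,\quad\|S^{(0)}(\beta')\|_\infty\le C_1(\lambda_0+\zeta),\quad\|S^{(*)}(w')\|_\infty\le C_1(\lambda_N+\zeta).$$
If $\bar s>2s$, output $\tilde\beta=\hat\beta$ and stop. Otherwise continue in the working domain, with $v_J=\hat\beta$ if $\eta>\lambda_0$ and $v_J=\hat w$ if not.

3. **Refining step.** For $i=J,\dots,1$, compute the score $S_i$ on $\lfloor n/(8i^2)\rfloor$ fresh rows and set
$$v_{i-1}=v_i+h\,\mathrm{soft}\big(S_i(v_i),\,2C_2i\mu\big).$$

4. **Debiasing step.** Compute $\hat\Sigma$ and $S$ on the last part. For each $j$, find the vectors $(m_l,g_l)_{l=0}^L$ of least total Euclidean norm such that, with $m=\sum_lm_l$,
$$\begin{aligned}&\|m_l\|_1+\|g_l\|_1\le C_32^{l\alpha},&&\|\hat\Sigma m_l-g_l\|_\infty\le C_32^{l\alpha}(2^{-l/2}\lambda+1/p),\\&\Big\|e_j-\sum_lg_l\Big\|_\infty\le C_3H^{\alpha-1},&&m^\top\hat\Sigma m\le C_3 .\end{aligned}\tag{3.1}$$
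Output $\tilde\beta_j=v_{0,j}+m^\top S(v_0)$.

All programs are convex, and the output is $0$ if one is infeasible. Step 2 is a joint version of the Dantzig selector (Candès and Tao, 2007), similar to that of Li et al. (2024). Step 4 replaces the single constraint on $\|\hat\Sigma m-e_j\|_\infty$ of Javanmard and Montanari (2014) by one constraint for each scale.

**Theorem 3.1.** *Let Assumption 2 hold, and choose $C_1,C_2,C_3$ sufficiently large in this order. Then*
$$\inf_{\mathcal B\in\Theta}\mathbb P_{\mathcal B}\big(\|\tilde\beta-\beta\|_\infty\le C\psi\big)\ge1-p^{-2},$$
*where*
$$\psi=\zeta^{1-\alpha}R^\alpha+\begin{cases}\eta+\lambda_N(1+R)^{2\alpha},&\eta\le\lambda_0,\\ \lambda_0(1+R)^{2\alpha},&\eta>\lambda_0.\end{cases}$$

The proof is in Appendix A.2.

### 3.2 Minimax Rates and the Identification Floor

**Theorem 3.2.** *Under Assumption 2, with the infimum over all estimators,*
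$$\inf_{\check\beta}\sup_{\mathcal B\in\Theta}\mathbb P_{\mathcal B}\big(\|\check\beta-\beta\|_\infty\ge c\underline\psi\big)\ge\frac38,$$
*where*
$$\underline\psi=\lambda_N(1+s\lambda_N)^{2\alpha}+(\eta\wedge\lambda_0)\{1+(\eta\wedge s\lambda_0)\}^{2\alpha}+\zeta^{1-\alpha}\Big(s\zeta+\frac R{\log p}\Big)^\alpha .$$

**Corollary 3.1.** *Under Assumption 2,*
$$\sup\{\|\beta-\beta'\|_\infty:\ \mathcal B,\mathcal B'\in\Theta,\ \mathbb P_{\mathcal B}=\mathbb P_{\mathcal B'}\}\asymp\frac{bs^\alpha}p .$$

**Corollary 3.2.** *Let Assumption 2 hold, and suppose that $\eta\le\lambda_0$ or $s\lambda_N\le1+\eta$. Then $\psi\lesssim(\log p)^\alpha\underline\psi$. If in addition $N\le p$, or $b=0$, or $R\lesssim s\zeta$, then $\psi\asymp\underline\psi$ is the minimax rate.*

These results are proved in Appendices A.3 and A.4.

**Remark 3.1.** When $\eta=0$ the minimax rate has four phases. For $b=1$, up to logarithms, they are as follows.

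| Total sample size | Rate | Rate at $\iota=1/3$ |
|---|---|---|
| $s\lesssim N\lesssim s^2$ | $s^{2\alpha}N^{-1/2-\alpha}$ | $s^{1/2}N^{-3/4}$ |
| $s^2\lesssim N\lesssim p^2s^{-2\alpha/(1-\alpha)}$ | $N^{-1/2}$ | $N^{-1/2}$ |
| $p^2s^{-2\alpha/(1-\alpha)}\lesssim N\lesssim p^2$ | $s^\alpha p^{\alpha-1}N^{-\alpha/2}$ | $s^{1/4}p^{-3/4}N^{-1/8}$ |
| $N\gtrsim p^2$ | $s^\alpha/p$ | $s^{1/4}/p$ |

Inside the third phase, the risk is of larger order than the unconfounded rate plus the floor. There a dense confounding bias is identifiable in principle, but it can hide behind many small coefficients.

**Remark 3.2.** With $b=0$ and no sources, the minimax rate is $\lambda_0(1+s\lambda_0)^{2\alpha}$. The term $s\lambda_0^2$ of Cai and Guo (2017) corresponds to the limit $\alpha\to1/2$. When $s\lambda_0\gg1$, bounded row sums improve it by exactly the order $(s\lambda_0)^{1-2\alpha}$.

## 4 Simultaneous Inference

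**Theorem 4.1.** *Under Assumption 2, the intervals $[\tilde\beta_j-C\psi,\tilde\beta_j+C\psi]$ cover all $\beta_j$ with probability at least $1-p^{-2}$, uniformly over $\Theta$. Conversely, any intervals $\mathrm{CI}_1,\dots,\mathrm{CI}_p$ with simultaneous coverage at least $0.9$ over $\Theta$ satisfy*
$$\sup_{\mathcal B\in\Theta}\mathbb P_{\mathcal B}\Big(\max_j|\mathrm{CI}_j|\ge c\underline\psi\Big)\ge\frac12 .$$

The proof is in Appendix A.4. To see what the sources contribute, take $N\le p$ and $s\lambda_N\le1$. The optimal maximal length is then of order
$$\lambda_N+(\eta\wedge\lambda_0)\{1+(\eta\wedge s\lambda_0)\}^{2\alpha}.$$
The intervals of Fu and Jiang for all $p$ coefficients have length of order $\lambda_0$. That length is achievable uniformly over $\Theta$ if and only if $\eta\wedge s\lambda_0=O(1)$. A smaller order is achievable if and only if $\eta\ll\lambda_0$ and $N\gg n_0$.

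## 5 Conclusion

The weak-dependence constant determines an exponent $\alpha$ that governs the size of the precision matrix, the ambiguity of a single coefficient, and the sup-norm risk. The first two are determined here up to constants.

Two gaps remain for the risk. One is the factor $(\log p)^\alpha$ in the term $\zeta^{1-\alpha}R^\alpha$. The other is the regime $\eta>\lambda_0$, $s\lambda_N>1+\eta$, where both bounds hold but need not match. In addition, the procedure uses $s,\eta,b$ and the model constants, and its intervals are conservative. Data-driven calibration is not addressed.

## Appendix A. Proof of Main Results

For $q\ge2$, let $\vartheta=1-2/q$ and
$$\kappa_q=\max_{t\ge0}\frac{\cosh\vartheta t-1}{\cosh t+1}=\Big(\max_{t\ge0}\frac{\sinh\vartheta t}{\cosh t}\Big)^2,\qquad\epsilon=\frac{\iota^2}{1-\iota^2}<1 .$$
The map $q\mapsto\kappa_q$ is continuous and strictly increasing from $0$ to $1$. So (1.1) has a unique solution, characterized by $\kappa_{1/\alpha}=\epsilon$. The constant $\kappa_q^{1/2}$ also appears in work on the numerical index of $L_q$ (Martín and Merí, 2009).

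### A.1 Proof of Theorem 2.1

Write $\Sigma=(\iota^{-1}-\iota)(T+\epsilon I)$. Since $\Sigma_{jj}\ge\iota$, membership in $\mathcal M_M(\iota)$ is equivalent to $T\succeq0$ and $\|T\|_\infty\le1$. Conjugation by a diagonal sign matrix preserves these conditions, so we may take the vector $x$ below to be nonnegative. Powers of vectors are entrywise.

**Step 1: a comparison of forms.** The argument is modelled on the Stroock–Varopoulos inequalities for Markov generators (see Liskevich and Perelmuter, 1995), although $T$ has entries of both signs. For $a,a'\ge0$ let
$$G(a,a')=aa'^{q-1}+a^{q-1}a'-2(1+\kappa_q)(aa')^{q/2}.$$
If $(a/a')^{q/2}=e^t$, then $a^q+a'^q=2(aa')^{q/2}\cosh t$ and $G=2(aa')^{q/2}(\cosh\vartheta t-1-\kappa_q)$. Hence
$$-2\kappa_q(aa')^{q/2}\le G(a,a')\le\kappa_q(a^q+a'^q).\tag{A.1}$$
With $\xi=x^{q/2}$, symmetrization gives
$$\begin{aligned}\langle(T+\kappa_qI)x,x^{q-1}\rangle={}&(1+\kappa_q)\xi^\top T\xi+\frac12\sum_{i,j}\big\{\kappa_q|T_{ij}|(x_i^q+x_j^q)+T_{ij}G(x_i,x_j)\big\}\\&+\kappa_q\sum_i\Big(1-\sum_j|T_{ij}|\Big)x_i^q .\end{aligned}\tag{A.2}$$
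Every summand is nonnegative. For $2\le q<1/\alpha$ and $c_q=(\iota^{-1}-\iota)(\epsilon-\kappa_q)>0$, this and Hölder's inequality give
$$\langle\Sigma x,x^{q-1}\rangle\ge c_q\|x\|_q^q,\qquad\|\Sigma x\|_q\ge c_q\|x\|_q .\tag{A.3}$$

For $q\ge2$, Dümbgen et al. (2010) show that
$$\|x+y\|_q^2\le\|x\|_q^2+2\|x\|_q^{2-q}\langle x^{q-1},y\rangle+(q-1)\|y\|_q^2 .$$
Take $y=-h\Sigma x$ and use $\|\Sigma\|_q\le1/\iota$. Then $\|I-h\Sigma\|_q^2\le1-2hc_q+(q-1)h^2/\iota^2$, and a small $h$ proves (a).

**Step 2: the endpoint.** Now let $q=1/\alpha$ and $z=(T+\epsilon I)x$. We claim that, for some $c>0$ depending only on $\iota$,
$$\|z\|_\infty\ge c\|x\|_\infty\quad\text{or}\quad\langle z,x^{q-1}\rangle\ge c\|x\|_\infty^q .\tag{A.4}$$
Otherwise there is a sequence of pairs $(T,x)$, of any dimensions, with $x_1=\|x\|_\infty=1$, along which both $z_1$ and (A.2) tend to zero. Pass to a subsequence on which the measures $\sum_j(T_{1j})_\pm\delta_{x_j}$ on $[0,1]$ converge weakly to $\nu_\pm$. The three terms of (A.2) give the following.

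- By the last term, $\nu_++\nu_-$ has mass one.
- By the middle term and (A.1), $\nu_+=\pi\delta_1$ for some $\pi\ge0$, and $\nu_-$ is supported on $Z=\{a:G(1,a)=\epsilon(1+a^q)\}\subset(0,1)$.
- By the first term and $(T\xi)_1^2\le T_{11}\xi^\top T\xi$, we have $\pi=\int a^{q/2}d\nu_-$.

Therefore $\int(1+a^{q/2})d\nu_-=1$, while $z_1\to0$ gives $\int(a-a^{q/2})d\nu_-=\epsilon$. So $\epsilon$ is an average over $Z$ of
$$g(a)=\frac{a-a^{q/2}}{1+a^{q/2}}\in(0,a).$$
The equation defining $Z$ rearranges to $g(a)^2=\epsilon a$, which forces $g(a)>\epsilon$ on $Z$. This contradiction proves (A.4).

**Step 3: conclusion.** Normalize $\|z\|_\infty=1$. Fix $q_1$ with $\max(2,q-1)<q_1<q$, and define $q_2>q$ by $1/q_2+(q-1)/q_1=1$. By Hölder's inequality and (A.3),
$$\langle z,x^{q-1}\rangle\le\|z\|_{q_2}\|x\|_{q_1}^{q-1}\lesssim\|z\|_{q_2}\|z\|_{q_1}^{q-1}\le\|z\|_2^2 .$$
Since $\|z\|_2\ge1$, either alternative in (A.4) gives $\|x\|_\infty\lesssim\|z\|_2^{2\alpha}$. This is (b). Applying (b) to sign vectors gives the upper bound in (c), and Lemma B.1 gives the lower bound. ∎

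### A.2 Proof of Theorem 3.1

We apply Lemma 2.1 $O(p\log p)$ times, each time conditionally on the data used earlier. Since $J^2\lesssim s$ whenever the refining step runs, every batch has at least $C\log p$ rows by Assumption 2. Together with the noise bound in Step 4, the total failure probability is at most $p^{-2}$.

**Step 1: the initial estimator.** By Lemma 2.1(ii), the pair $(\beta,w^{(*)})$ is feasible. Let $\Delta^{(0)}=\hat\beta-\beta$ and $\Delta^{(*)}=\hat w-w^{(*)}$. From $\|\hat\beta\|_1\le\|\beta\|_1$ and $\|\Delta^{(*)}-\Delta^{(0)}\|_1\le2\eta$, we get
$$\|\Delta^{(0)}\|_1\le2\sqrt s\|\Delta^{(0)}\|_2,\qquad\|\Delta^{(*)}\|_1\le2\sqrt s\|\Delta^{(*)}\|_2+2\eta .$$

By Lemma 2.1(iii), if $\|v\|_1\le4\sqrt s\|v\|_2$ and $\|\hat\Sigma v\|_\infty\lesssim\nu$, then $\|v\|_2^2\lesssim\nu\|v\|_1$ and $\|v\|_1\lesssim s\nu$. This applies to $\Delta^{(0)}$ with $\nu=\lambda_0+\zeta$. Either it applies to $\Delta^{(*)}$ with $\nu=\lambda_N+\zeta$, or else $\|\Delta^{(*)}\|_1\le4\eta$ and $\|\Delta^{(*)}\|_2\le\eta/\sqrt s$. Consequently
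$$\|\Delta^{(0)}\|_1\lesssim\min\{s(\lambda_0+\zeta),\ s(\lambda_N+\zeta)+\eta\}\le R .$$

The case $\bar s>2s$ occurs exactly when $s(\lambda_N+\zeta)<\eta\le\lambda_0$. Then $R\le2\eta$ and the theorem follows. In all other cases $1\le\bar s\le2s$. Writing $\Delta_i=w-v_i$, the bounds above give
$$\|\Delta_J\|_1\lesssim R,\qquad\|\Delta_J\|_2^2\lesssim\mu R=\bar s\mu^2\lesssim1 .$$

**Step 2: refinement in $\ell_q$.** We show by downward induction that $\Delta_i^\top\Sigma\Delta_i\le\Delta_J^\top\Sigma\Delta_J$. Given this bound at $i$, we have $\|\Delta_i\|_2\lesssim\mu\sqrt{\bar s}\lesssim1$ and $\|\Delta_i\|_1/p\le\|\Delta_i\|_2/\sqrt p\lesssim\mu$. By (2.1) and Lemma 2.1,
$$\|S_i(v_i)-\Sigma\Delta_i\|_\infty\le\tau_i:=C_2i\mu .$$
Thus $a_i=\mathrm{soft}(S_i(v_i),2\tau_i)$ satisfies, in every coordinate $j$,
$$a_{ij}(\Sigma\Delta_i)_j\ge a_{ij}^2+\tau_i|a_{ij}|,\qquad|(\Sigma\Delta_i-a_i)_j|\le|(\Sigma\Delta_i)_j|\wedge3\tau_i .\tag{A.5}$$

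Since $\Delta_{i-1}=\Delta_i-ha_i$ and $h\|\Sigma\|_2\le1$, the first inequality gives
$$\Delta_i^\top\Sigma\Delta_i-\Delta_{i-1}^\top\Sigma\Delta_{i-1}\ge2h\tau_i\|a_i\|_1 .$$
This closes the induction. Summing over $i$ also gives $h\sum_i\|a_i\|_1\lesssim R$.

The second inequality in (A.5) gives $\|\Sigma\Delta_i-a_i\|_q^q\lesssim\tau_i^{q-2}\bar s\mu^2$. By Theorem 2.1(a),
$$\|\Delta_{i-1}\|_q\le\varrho\|\Delta_i\|_q+Ci\mu\bar s^{1/q}.$$
Since $\sum_ii\varrho^{i-1}<\infty$ and $\varrho^J\le1/\bar s$, the final error $\Delta=w-v_0$ satisfies
$$\|\Delta\|_1\lesssim R=\bar s\mu,\qquad\|\Delta\|_2\lesssim1,\qquad\|\Delta\|_q\lesssim\mu\bar s^{1/q}.\tag{A.6}$$

**Step 3: feasibility of (3.1).** Let $\theta=\Sigma^{-1}e_j$. Apply Theorem 2.1(b) to the vector carrying the signs of the $i$ largest entries of $\theta$ in modulus, and zero elsewhere. The sum of these moduli is $O(i^\alpha)$, so the $i$-th largest is $O(i^{\alpha-1})$.

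Let $m_l$ retain the entries of $\theta$ with ranks in $[2^l,2^{l+1})$, and put $g_l=\Sigma m_l$. Then
$$\|m_l\|_1+\|g_l\|_1\lesssim2^{l\alpha},\qquad\|m_l\|_2\lesssim2^{l(\alpha-1/2)},\qquad\|m\|_2\le1/\iota,$$
and $\|e_j-\sum_lg_l\|_\infty=\|\Sigma(\theta-m)\|_\infty\lesssim H^{\alpha-1}$. Lemma 2.1(i) gives the two constraints involving $\hat\Sigma$.

**Step 4: the debiased error.** Now let $(m_l,g_l)$ be the solution chosen by the algorithm. By (2.1),
$$\tilde\beta_j-w_j=\frac{m^\top\hat U^\top\mathcal E}n+\frac{m^\top\hat U^\top F\varphi}n+\Big(\sum_lg_l-e_j\Big)^\top\Delta+\sum_l(\hat\Sigma m_l-g_l)^\top\Delta .$$
The vector $m$ depends only on covariates and $m^\top\hat\Sigma m\le C_3$. So the first term is $O(\lambda)$ for all $j$, except with probability $p^{-5}$. The second is $O\{H^\alpha(\zeta+b\lambda/\sqrt p)\}$ and the third is $O(H^{\alpha-1}R)$. Since $bp^{\alpha-1/2}\lesssim1$ and $Rp^{\alpha-1}\le2\mu$, all three are $O(\mu+\zeta^{1-\alpha}R^\alpha)$.

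For the last term put $\omega_l=\bar s\lambda2^{-l/2}$. We claim that
$$|(\hat\Sigma m_l-g_l)^\top\Delta|\lesssim2^{l\alpha}\{\mu(\omega_l\wedge\omega_l^{1/q})+R/p\}.\tag{A.7}$$
For $\omega_l\le1$, this follows from (3.1) and $\|\Delta\|_1\lesssim\bar s\mu$.

For $\omega_l>1$, write $\Delta=\Delta'+\Delta''$, where $\Delta'$ keeps the entries exceeding $\tau=\mu\omega_l^{1/q}$ in modulus. By (A.6),
$$\|\Delta'\|_1\le\tau^{1-q}\|\Delta\|_q^q\lesssim\bar s\mu\,\omega_l^{1/q-1},$$
so the sup-norm constraint in (3.1) bounds the contribution of $\Delta'$ as in (A.7). The vector $\Delta''$ is independent of the last batch. Lemma 2.1(i) and $\|\Sigma\|_\infty\le1/\iota$ therefore give $\|\hat\Sigma\Delta''\|_\infty\lesssim\tau+\mu\lesssim\tau$. Its contribution is at most
$$\|m_l\|_1\|\hat\Sigma\Delta''\|_\infty+\|g_l\|_1\tau\lesssim2^{l\alpha}\tau .$$
This proves (A.7).

Now $2^{l\alpha}=(\bar s\lambda)^{2\alpha}\omega_l^{-2\alpha}$ and $1/q<2\alpha<1$. The terms $2^{l\alpha}(\omega_l\wedge\omega_l^{1/q})$ thus decay geometrically on both sides of $\omega_l=1$, and the sum of (A.7) over $l$ is $O\{\mu(\bar s\lambda)^{2\alpha}+\mu\}$.

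Finally, $\bar s\lambda\le R$, $(\bar s\lambda)^2\le\bar s\le R/\zeta$ and $\zeta\le R$. Hence
$$\|\tilde\beta-w\|_\infty\lesssim\lambda(1+R)^{2\alpha}+\zeta^{1-\alpha}R^\alpha .$$
If $\eta>\lambda_0$ then $w=\beta$. Otherwise we add $\|w-\beta\|_\infty\le\eta$. ∎

### A.3 Proof of Theorem 3.2

Call $\rho$ *hard* if there are two priors whose data laws are within total variation $1/4$ and whose sets of possible $\beta$ are at sup-norm distance at least $c\rho$. The usual testing argument then gives an error of at least $c\rho/2$ with probability at least $3/8$. A sum of boundedly many hard quantities is hard, by taking the largest.

Steps 1–3 concern one sample of size $n\in\{n_0,N\}$, with $\lambda=(\log p/n)^{1/2}$ and an integer $1\le s'\le s$. Step 4 embeds them in $\Theta$. All variables are Gaussian, and $a_0,a_1$ are small constants.

Call the first $\lfloor p/2\rfloor$ coordinates *active*. The loading columns are indicators of disjoint sets of $\lfloor p/(2r)\rfloor$ inactive coordinates, the first set being $\mathcal J$. The coordinates in the other sets are independent of everything else, and their law never changes, so we ignore them.

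For a given $H$, take $\Gamma,\mathcal I,d$ from Lemma B.1 and place them on an initial block $\mathcal V$ of active coordinates. Put $\Sigma_\circ=\mathrm{diag}(\Gamma,I)$. Lemma B.1 implies:

> (P) If $E$ is symmetric, is supported on the rows and columns in $\mathcal I\cup\mathcal V^c$, and has $\|E\|_\infty\le c_0\wedge(1-\iota)$, then $\Sigma_\circ+E\in\mathcal M_p(\iota)$.

**Step 1: hidden correlations.** We combine the random-support prior of Cai and Guo (2017) with Lemma B.1. Set $\varphi=0$. Suppose first that $s'\lambda\ge4$, and put $k=\lfloor s'/2\rfloor$, $H=(k\lambda)^2\in[1,k]$ and $\tau=a_0\lambda$.

Let $y\sim N(0,1)$ and $x_{\mathcal V}\sim N(0,\Gamma)$ be independent, and define $g=y+H^{-1/2}d^\top x_{\mathcal V}$. Then $\mathrm{var}(g)=1+d^\top\mathbf 1_{\mathcal I}/H\le C$. Under the null, the other active coordinates are independent standard normal, so $\beta=0$. Under the alternative, choose $k$ of them uniformly, forming a set $\mathcal S$, and add $\tau g$ to each.

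The covariance changes by
$$\tau H^{-1/2}(\mathbf 1_{\mathcal I}\mathbf 1_{\mathcal S}^\top+\mathbf 1_{\mathcal S}\mathbf 1_{\mathcal I}^\top)+\tau^2\mathrm{var}(g)\mathbf 1_{\mathcal S}\mathbf 1_{\mathcal S}^\top .$$
Its row sums are $O(a_0)$ because $k\lambda^2\le1$, so (P) applies. Subtracting $\tau H^{-1/2}d^\top x_{\mathcal V}$ from a coordinate in $\mathcal S$ leaves $\tau y$ plus independent noise. The regression of $y$ on $x$ therefore has coefficient
$$\beta=\frac\tau{1+k\tau^2}(\mathbf 1_{\mathcal S}-a_0d).$$
Thus $\|\beta\|_0\le s'$, $\|\beta\|_1\le s'\lambda$ and $|\beta_1|\asymp\lambda(s'\lambda)^{2\alpha}$.

The likelihood ratios of the sample with respect to the null satisfy
$$\mathbb E_0L_{\mathcal S}L_{\mathcal S'}=\{1-2\tau^2\mathrm{var}(g)|\mathcal S\cap\mathcal S'|\}^{-n/2}\le p^{\gamma|\mathcal S\cap\mathcal S'|}$$
for small $a_0$. The overlap is hypergeometric. It is dominated in convex order by a binomial variable with $k$ trials and success probability at most $4k/p$ (Hoeffding, 1963, Theorem 4). Hence
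$$1+\chi^2\le\exp(4k^2p^{\gamma-1})\le\exp(4p^{-\gamma}),$$
and $\lambda(s'\lambda)^{2\alpha}$ is hard when $s'\lambda\ge4$.

For any $s'$ and any $\lambda'\le\lambda$, the same argument applies with $k=1$, no block $\mathcal V$, $g=y$ and $\tau=a_0\lambda'$. It shows that $\lambda'$ is hard, with $\|\beta\|_0\le1$ and $\|\beta\|_1\le\lambda'$.

**Step 2: exact non-identifiability.** Assume $b>0$. We apply the loading perturbation of Fu and Jiang (2025) on the set $\mathcal I$. Let $v=a_0\mathbf 1_{\mathcal I}/p$. Take the first loading column to be $\mathbf 1_{\mathcal J}\pm v$, let $\varphi=be_1$, and set
$$\Sigma_\pm=\Sigma_\circ+\mathbf 1_{\mathcal J}\mathbf 1_{\mathcal J}^\top-(\mathbf 1_{\mathcal J}\pm v)(\mathbf 1_{\mathcal J}\pm v)^\top .$$
By (P), $\Sigma_\pm\in\mathcal M_p(\iota)$, and the law of $x$ does not depend on the sign. Put $D=a_0\zeta d$. With $\mathcal E\sim N(0,1)$, Gaussian conditioning gives
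$$y\mid x\sim N\Big(x^\top(\beta\pm D)+\frac{b\,x^\top\mathbf 1_{\mathcal J}}{1+|\mathcal J|},\ \sigma_y^2\Big),$$
where $\sigma_y^2=1+b^2\{(1+|\mathcal J|)^{-1}-v^\top\Sigma_\circ^{-1}v\}\ge1$.

So the data law depends on $\beta$ and the sign only through $\xi=\beta\pm D$. Taking $H=s$ and $\beta=\mp D$ gives identical laws whose first coefficients differ by order $\zeta s^\alpha$.

**Step 3: hiding a dense bias.** We use moment matching as in Cai and Low (2011). A related device, hiding a shift behind sparse effects, appears in Kotekal and Gao (2025). Keep the models of Step 2, now with $H=a_1s'\lambda/(\zeta\log p)$. The goal is to show that $\zeta H^\alpha$ is hard.

By Steps 1 and 2 we may assume $\zeta H^\alpha>\lambda\vee\zeta$. Then $H>1$. Also $\lambda<\zeta H^\alpha\le s'\lambda H^{-1/2}$, so $H<s^2\le p/4$. Finally $\lambda<\zeta\sqrt p$, so $n>p$.

Let $\tau=a_0\lambda$ and $\Lambda=\lceil\log p\rceil$. Consider $j\in\mathcal V\setminus\{1\}$ with $D_j\le\tau/2$. Bernstein's inequality for polynomials $Q$ of degree at most $\Lambda$ gives
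$$|Q(D_j)-Q(-D_j)|\le(3\Lambda D_j/\tau)\max_{[-\tau,\tau]}|Q| .$$
By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\nu_+-\nu_-$ on $[-\tau,\tau]$. The two parts have equal mass $\pi_j\le2\Lambda D_j/\tau$. Under the sign $\pm$, draw independently
$$\xi_j\sim(\delta_{\pm D_j}+\nu_\mp)/(1+\pi_j).$$
These two laws share their first $\Lambda$ moments. Put $\xi_j=0$ for all other $j$, and set $\beta=\xi\mp D$.

The expected number of nonzero $\beta_j$ with $j\ne1$ is at most $2\Lambda\|D\|_1/\tau\le Ca_1s'$. For small $a_1$, Markov's inequality gives $\|\beta\|_0\le s'$ with probability at least $0.95$. On that event $\|\beta\|_1\le s'\tau+\|D\|_1\le s'\lambda$. Conditioning both priors on it costs at most $0.1$ in total variation.

It remains to compare the unconditioned mixtures. Since $n>p$, we have $\|X_{\mathcal V}\|_2\le1/\sigma:=C\sqrt n$ with probability $1-o(1)$. Given such an $X$, the response can be simulated from $\xi_{\mathcal V}+N(0,\sigma^2I)$. To do so, multiply by $X_{\mathcal V}$, then add the known mean and independent noise with covariance $\sigma_y^2I-\sigma^2X_{\mathcal V}X_{\mathcal V}^\top\succeq0$.

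By the Hermite expansion and the Cauchy–Schwarz inequality, the total variation between the two laws of $\xi_j+N(0,\sigma^2)$ is at most
$$\Big\{\sum_{i>\Lambda}\frac{(\tau/\sigma)^{2i}}{i!}\Big\}^{1/2}\le\Big\{\sum_{i>\Lambda}(Ca_0^2)^i\Big\}^{1/2}\le p^{-2}.$$
Summing over $j$, the two conditioned mixtures are within $0.1+o(1)$. Since $\beta_1=\mp D_1$, the quantity $\zeta H^\alpha\asymp\zeta^{1-\alpha}(s'\lambda/\log p)^\alpha$ is hard.

**Step 4: embedding.** First give all domains the same parameters, with $n=N$ and $s'=s$. This makes the following hard:
$$\lambda_N(1+s\lambda_N)^{2\alpha},\qquad\zeta s^\alpha,\qquad\zeta^{1-\alpha}(s\lambda_N/\log p)^\alpha .$$
If $n_0>\iota N/4$, their sum already has the order of $\underline\psi$.

Otherwise, also use Steps 1 and 3 in the target alone, with $n=n_0$. Give every source $w^{(k)}=0$, $\varphi^{(k)}=0$ and $\Sigma_u^{(k)}=I$, so that the contrast constraint reads $\|\beta\|_1\le\eta$.

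- If $\eta\le\lambda_0$, Step 1 shows that $\eta$ is hard, and $\zeta^{1-\alpha}\eta^\alpha\le\zeta+\eta$.
- If $\eta>\lambda_0$, take $s'=\lfloor s\wedge(\eta/\lambda_0)\rfloor$. Then $s'\lambda_0\le\eta$ and $s'\lambda_0\asymp\eta\wedge s\lambda_0$, which supplies the remaining terms.

Thus $\underline\psi$ is hard. ∎

For Remark 2.1, the fourth-moment bound holds for Gaussian vectors with bounded spectrum. The heterogeneity bound holds because the covariances either all coincide or have a sample-weighted average within $1/2$ of $I$ in row-sum norm. Finally, $\mathrm{var}(u_iu_j)\ge\Sigma_{ii}\Sigma_{jj}\ge\iota^2$. When $\iota\le1/4$, Lemma B.1 gives $\Sigma_{ii}\Sigma_{jj}\ge1/4\ge\iota$.

### A.4 Proofs of Corollaries 3.1–3.2 and Theorem 4.1

*Corollary 3.1.* The lower bound is Step 2 of Appendix A.3. Two models with the same law remain indistinguishable at all sample sizes. By Theorem 3.1, $\tilde\beta$ is within $C\psi$ of both coefficient vectors with positive probability. Letting all $n_k\to\infty$ gives $\psi\to\zeta s^\alpha$. ∎

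*Corollary 3.2.* Note that $s\zeta\le1$. If $\eta\le\lambda_0$, then $1+R\asymp1+s\lambda_N$. If $s\lambda_N\le1+\eta$, then $1+R\asymp1+(\eta\wedge s\lambda_0)$. So the second part of $\psi$ has the order of the first two terms of $\underline\psi$.

The remaining terms differ by a factor of at most $(\log p)^\alpha$. They have the same order if $b=0$ or $R\lesssim s\zeta$. If $N\le p$, then $s\zeta\le\lambda_N$ and $R\le s\{2\lambda_N+(\eta\wedge\lambda_0)\}$. Hence
$$\zeta^{1-\alpha}R^\alpha\le(\zeta R)^{1/2}\lesssim\lambda_N+(\eta\wedge\lambda_0)\le\underline\psi .\qquad∎$$

*Theorem 4.1.* Coverage is Theorem 3.1. For the converse, take the two priors showing that $\underline\psi$ is hard. Under the first mixture, the box $\prod_j\mathrm{CI}_j$ meets both sets of coefficient vectors with probability at least $1-0.1-0.1-0.25>1/2$. It then has a side of length at least $c\underline\psi$. ∎

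## Appendix B. Proof of Auxiliary Lemmas

**Proof of Lemma 2.1.** By standard sub-Gaussian bounds (Vershynin, 2018, Chapters 2 and 4), the following hold with the stated probability. The singular values of $F'$ are of order $\sqrt{n'}$, the columns of $X'$ have norm $O(\sqrt{n'})$, and $\|U'\|_2\lesssim\sqrt{n'}+\sqrt p$. The column bound gives $\|A\|_{\max}\lesssim1/p$.

Write $A=VD/(p\sqrt{n'})$, where $V$ and $D$ hold the top right singular vectors and singular values of $X'$. Weyl's inequality gives $D\succeq c\sqrt{n'p}\,I$. For unit $a$,
$$\|F'B^\top Va\|_2\ge\|Da\|_2-\|U'\|_2\gtrsim\sqrt{n'p}.$$
Hence $\sigma_{\min}(B^\top V)\gtrsim\sqrt p$ and $\sigma_{\min}(B^\top A)\gtrsim1$.

Fix $A$. Put $G=(A^\top B)^{-1}$, $\xi=GA^\top u$ and $\tilde u=u-B\xi$, so that $f=GA^\top x-\xi$ and $x=BGA^\top x+\tilde u$. Let $\Xi$ and $\tilde U$ be the corresponding data matrices, and let $W=XA$. Then
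$$\hat U=(I-P)\tilde U,\qquad(I-P)F=-(I-P)\Xi .$$

The sub-Gaussian norms of $\sqrt p\,\xi$, $\tilde u$ and $A^\top x$ are bounded, and $\mathrm{cov}(A^\top x)\succeq cI$. Since $\|\Sigma A\|_{\max}\le\|\Sigma\|_\infty\|A\|_{\max}\lesssim1/p$, all entries of
$$\mathbb E\tilde u\xi^\top,\qquad\mathbb EA^\top x\xi^\top,\qquad\mathbb E\tilde ux^\top A,\qquad\mathbb E\tilde u\tilde u^\top-\Sigma$$
are $O(1/p)$. Bernstein's inequality now gives $W^\top W/n\succeq cI$, $\|\tilde Uz\|_2^2\lesssim n\|z\|_2^2$, and
$$\begin{aligned}\|\tilde U^\top W/n\|_{\max}&\lesssim\lambda+1/p,\\ \|\tilde U^\top\Xi/n\|_{\max}+\|W^\top\Xi/n\|_{\max}&\lesssim1/p+\lambda/\sqrt p,\\ \|(\tilde U^\top\tilde U/n-\Sigma)z\|_\infty+\|W^\top\tilde Uz/n\|_\infty&\lesssim\lambda\|z\|_2+\|z\|_1/p .\end{aligned}$$
Substituting $P=W(W^\top W)^{-1}W^\top$ gives (i) and the first bound in (ii). The second bound in (ii) follows conditionally on $X$, since the columns of $\hat U$ have norm $O(\sqrt n)$.

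For (iii), Lemmas 12 and 15 of Loh and Wainwright (2012) give, with probability at least $1-2e^{-cn}$ and for all $v$,
$$|v^\top(\tilde U^\top\tilde U/n-\mathbb E\tilde u\tilde u^\top)v|\le(\iota/2)\|v\|_2^2+C\lambda^2\|v\|_1^2 .$$
Combine this with $\|\mathbb E\tilde u\tilde u^\top-\Sigma\|_{\max}\lesssim1/p$ and $\|P\tilde Uv\|_2^2/n\lesssim(\lambda+1/p)^2\|v\|_1^2$. ∎

**Lemma B.1.** *There is $c_0=c_0(\iota)>0$ with the following property. For every $H\ge1$ there are a symmetric matrix $\Gamma$ of dimension at most $H$ and an index set $\mathcal I$ such that*
$$\Gamma\succeq\iota I+c_0\,\mathrm{diag}(\mathbf 1_{\mathcal I}),\qquad\sum_j|\Gamma_{ij}|\le\iota^{-1}-c_0\mathbb 1\{i\in\mathcal I\}\quad\text{for all }i.$$
*The vector $d=\Gamma^{-1}\mathbf 1_{\mathcal I}$ is positive, with $d_1\asymp H^\alpha$ and $\|d\|_1\asymp H$. If $\iota\le1/4$, then $\min_j\Gamma_{jj}>0.57$.*

**Proof.** The construction imitates a radial operator on a tree, the setting of Tessera's example, with an optimized growth rate. Let $\vartheta=1-2\alpha$, and let $t>0$ maximize $(\cosh\vartheta t-1)/(\cosh t+1)$. Put $Q=e^{2t}$ and $a=1/(1+\cosh t)$, so that $a+\epsilon=a\cosh\vartheta t$.

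Take consecutive index sets $\mathcal I_0=\{1\},\mathcal I_1,\dots,\mathcal I_L$ of sizes $\lfloor Q^l\rfloor=\omega_lQ^l$, where $\omega_l\in[1/2,1]$. Choose $L$ maximal subject to the total size being at most $H$. Then $Q^L\asymp H$. Let $\mathcal I=\mathcal I_L$.

Let $T$ have diagonal entries $a$, entries $-(a/2)Q^{-l-1/2}$ between $\mathcal I_l$ and $\mathcal I_{l+1}$, and zeros elsewhere. It is block tridiagonal, and its off-diagonal blocks have spectral norm at most $a/2$, so $T\succeq0$. Its absolute row sums are at most $a(1+\cosh t)=1$, and at most $1-a/2$ on $\mathcal I$. Therefore
$$\Gamma=(\iota^{-1}-\iota)\{T+\epsilon I+(a/4)\,\mathrm{diag}(\mathbf 1_{\mathcal I})\}$$
satisfies both matrix inequalities with $c_0=(\iota^{-1}-\iota)a/4$.

Define $y_{-1}=0$, $y_0=1$ and
$$y_{l+1}=2\cosh(\vartheta t)\,y_l/\omega_l-y_{l-1}.$$
Let $x$ equal $e^{-tl}y_l/\omega_l$ on $\mathcal I_l$. Substitution shows that $(T+\epsilon I)x$ vanishes off $\mathcal I$ and equals $(a/2)e^{-tL}y_{L+1}$ on $\mathcal I$.

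Put $E=e^{\vartheta t}>1$ and $\rho_l=y_{l+1}/y_l$. Then $\rho_0\ge E$, and inductively
$$0\le\rho_l-E=(E+E^{-1})(\omega_l^{-1}-1)+E^{-1}-\rho_{l-1}^{-1}\le CQ^{-l}+E^{-2}(\rho_{l-1}-E).$$
So $\sum_l(\rho_l-E)<\infty$ and $y_l\asymp E^l$. Thus $x\asymp Q^{-\alpha l}$ on $\mathcal I_l$, and $\Gamma x$ equals $\mathbf 1_{\mathcal I}$ times a positive number of order $Q^{-\alpha L}$. It follows that $d\asymp Q^{\alpha(L-l)}$ on $\mathcal I_l$, which gives both claims about $d$.

Finally let $\iota\le1/4$. Evaluating the ratio in (1.1) at the point $1$ gives $\vartheta\le\cosh(1)/\sqrt{15}<0.4$. The first-order condition $\tanh(t/2)\tanh(\vartheta t/2)=\vartheta$ then forces $t<3$, so $0.09<a\le1/2$. Hence
$$\Gamma_{jj}\ge a/\iota+(1-a)\iota\ge2\sqrt{a(1-a)}>0.57 .\qquad∎$$
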